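# Provable Robustness for Streaming Models with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing certificates for streaming models weaken with the amount of history that the model reads. We show that this loss is avoidable. Consider causal estimation of an arbitrary stream in white Gaussian noise. Every model, whatever its memory, has a replacement whose root-mean-square error under any adaptive attack of size $\epsilon\ge0$ is at most the clean error of the original plus $2\epsilon$, simultaneously on all streams. Every admissible model and every Bayes filter satisfies this certificate without modification. The constant $2$ is optimal. This extends a classical property of the Kalman filter to all nonlinear filters, with no Markov, mixing or dimension assumption. We also prove a sharp Hölder bound on the change in the predictions of a Bayes filter, and a memory-free accuracy certificate for smoothed Bayes classifiers in discrete time. In contrast, restricting an optimal model to a window of size $w$ can raise its sensitivity from $2$ to order $\sqrt w$.

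## 1 Introduction

Models that process speech, sensor readings or prices rely on history to interpret the current input. History also gives an attacker leverage, because one perturbed item can influence every later prediction. Certificates for models that read the entire past therefore deteriorate as the stream grows (Kumar et al., 2022; Wu et al., 2022).

Kumar, Sadasivan and Feizi (2023) removed the dependence on stream length by restricting the model to a sliding window. They proved that an attack of average size $\epsilon$ changes the average performance of a smoothed model by at most $w\psi(\epsilon)$. Here $w$ is the window size, and $\psi(\epsilon)\approx\epsilon/(\sqrt{2\pi}\sigma)$ for Gaussian noise of scale $\sigma$. They read this bound as evidence that robustness favors short memory. Yet the most accurate model for a stream, its Bayes filter, generally uses the whole past. This leads us to ask:

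> Must a streaming model give up memory, and with it accuracy, to be certifiably robust?

**Technical Challenges:** The sliding-window argument charges each perturbation once for every prediction that it can reach. Without a window, that number is unbounded. Filtering theory usually handles long horizons by showing that old errors are forgotten, but a general filter does not forget. Nor is there a useful bound for a single time step, since an arbitrarily small attack can ruin an almost perfect prediction (Proposition 7.2). A proof must account for the whole run at once.

**Our Contributions:** Let $R(\mu,x)$ be the root-mean-square error of a causal model $\mu$ that estimates a stream $x$ from noisy observations. Let $R_\epsilon(\mu,x)$ be its worst error under attacks of root-mean-square size $\epsilon$. Our main result (Theorem 4.3) is that for **every** model $\mu$ there is a single model $\mu^*$ such that

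$$R_\epsilon(\mu^*,x)\le R(\mu,x)+2\epsilon\qquad\text{for all streams }x\text{ and all }\epsilon\ge0.\tag{1}$$

Taking $\epsilon=0$ shows that no clean accuracy is lost on any stream. If $\mu$ is admissible, or is the Bayes filter of any finite-energy prior, then one can take $\mu^*=\mu$. The statement is false for every constant below $2$. Thus $2$ is exactly the sensitivity at which the trade-off between accuracy and robustness disappears.

We also prove the following.

- The certificate holds with high probability on a single run (Corollary 4.5).
- When the stream is drawn from its prior, the predictions of a Bayes filter with clean error $R$ move by at most $6\sqrt{\epsilon(R+\epsilon)}$ (Theorem 5.1). The exponent $1/2$ is optimal.
- In discrete time, with one noise sample per item, the Bayes classifier has a memory-free certificate for every law of the label sequence. The only requirement is that the class-conditional distributions be linearly independent (Theorem 6.1).
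- The most accurate window-$w$ model can amplify an attack by a factor of order $\sqrt w$ (Proposition 7.3).

## 2 Related Work

Randomized smoothing certifies static predictions (Cohen et al., 2019), finite-horizon policies (Kumar et al., 2022; Wu et al., 2022) and sliding-window models (Kumar et al., 2023). Those certificates apply to an arbitrary given network, and they pay for its memory. Ours do not depend on memory. They apply to optimal models and to a dominating replacement of any other model.

The closest results are linear. Hassibi and Kailath (2001) proved that the filtered error of the Kalman filter amplifies disturbance energy by at most four. Bolzern et al. (2002) gave related bounds for continuous-time Wiener filters, and the control counterpart goes back to Kalman (1964). Zhang et al. (2021) studied accuracy–robustness trade-offs for linear state estimators. The constant $2$ in (1) is the one familiar from this theory. To our knowledge, its validity for arbitrary priors and for all admissible models is new.

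For nonlinear filters, continuity in the observation path is known on a fixed horizon (Clark, 1978). Time-uniform bounds for misspecified filters use mixing or recurrence of the signal (Chigansky and van Handel, 2007; Kleptsyna and Veretennikov, 2015; Cohen and Fausti, 2023). See González et al. (2026) for recent work on misspecification. Clark et al. (1999) and van Handel (2008) avoid mixing, but they treat a wrong initial condition rather than a persistent attack.

Our proofs use several known ideas.

- The link between causal error and likelihood is due to Kailath (1969) and Duncan (1970). It was extended to feedback by Kadota et al. (1971) and to mismatched priors by Weissman (2010).
- The convexity step in Lemma 4.1 is related to the Wasserstein continuity of smoothed entropy (Polyanskiy and Wu, 2016) and to Chen's (2023) convexity theorem for Gaussian log-moment generating functions.
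- Lemma 4.2 is a complete-class argument of the kind used by Brown et al. (2008) and Komaki (2011). No and Weissman (2014) showed that minimax causal filters are Bayes.
- Corollary 4.5 uses Marton's (1986) conditioning argument.
- Moon and Weissman (2008) controlled mismatched filtering loss by relative entropy and channel inversion. Section 6 combines this idea with a coupling of the clean and attacked runs. Its observability constant is that of Golowich et al. (2023).

## 3 Preliminaries and Notation

**Streaming Setting:** A stream is any $x\in\mathcal H=L^2([0,t];\mathbb R^d)$. A sequence of items is the special case in which $x$ is constant on unit intervals. For a deterministic or random process $u$, write

$$\|u\|^2=\frac1t\,\mathbb E\int_0^t|u_s|^2\,ds,$$

where $|\cdot|$ is the Euclidean norm. Under a perturbation $\delta$, the model observes

$$Y^{x,\delta}_s=\int_0^s(x_r+\delta_r)\,dr+\sigma B_s,$$

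where $B$ is a standard Brownian motion. For a sequence of items, the unit increments of $Y^{x,0}$ are the items plus independent $\mathcal N(0,\sigma^2I)$ noise. In Sections 4 and 5 this noise belongs to the sensor, and the task is to recover the stream. In Section 6 the defender adds the noise, and the task is classification.

A *model* is a progressively measurable map $\mu:[0,t]\times C([0,t];\mathbb R^d)\to\mathbb R^d$. Thus $\mu_s(Y)$ may depend on all observations up to time $s$. Its clean error is

$$R(\mu,x)=\|\mu(Y^{x,0})-x\|\in[0,\infty].$$

A model is *admissible* if no other model has error at most as large on every stream and strictly smaller on some stream.

**Threat Model:** An adversary in $\mathcal A_\epsilon$ is a progressively measurable process $\delta$ with $\|\delta\|\le\epsilon$, on any filtered probability space on which $B$ is a Brownian motion. It may use the whole clean stream, the model, private randomness, and all past noise and predictions. Only future noise is hidden from it. Define

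$$R_\epsilon(\mu,x)=\sup_{\delta\in\mathcal A_\epsilon}\|\mu(Y^{x,\delta})-x\|.$$

This is the attack-once budget of Kumar et al. (2023) with squared Euclidean cost. If individual perturbations have norm at most $D$, an average-norm budget $\epsilon_1$ implies our budget with $\epsilon=\sqrt{D\epsilon_1}$. A random stream $X$ is taken to be measurable at time zero, so it is independent of $B$ and known to the adversary.

**Robustness Procedure:** Let $Q$ be a prior on $\mathcal H$ with $\int\|x\|^2Q(dx)<\infty$. Its *Bayes filter* is

$$\mu^Q_s=\mathbb E_Q\big[X_s\mid Y^{X,0}_{[0,s]}\big].$$

It minimizes $\int R(\mu,x)^2Q(dx)$ over all models. Our robust models are Bayes filters and limits of their convex combinations.

By rescaling, we take $\sigma=1$ in the proofs for Sections 4 and 5. Put

$$\ell^z_s(Y)=\int_0^sz_r\cdot dY_r-\frac12\int_0^s|z_r|^2dr.$$

If $Q$ gives weights $q_j$ to finitely many streams $z^j$, then

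$$\mu^Q_s=\frac1{\Lambda_s}\sum_jq_je^{\ell^{z^j}_s}z^j_s,\qquad\Lambda_s=\sum_jq_je^{\ell^{z^j}_s}.\tag{2}$$

We use two standard facts about Wiener measure $\mathbb W$ (Föllmer, 1985; Liptser and Shiryaev, 2001, Chapter 7; Lehec, 2013).

**(F1)** Suppose $dO_s=a_s\,ds+dB_s$, where $a$ is progressively measurable and $\|a\|<\infty$. Let $\hat a_s=\mathbb E[a_s\mid O_{[0,s]}]$. Then
$$\mathsf{KL}(\mathrm{law}(O)\,\|\,\mathbb W)=\tfrac t2\|\hat a\|^2\le\tfrac t2\|a\|^2.$$

**(F2)** If $\mathsf{KL}(\nu\|\mathbb W)<\infty$, then under $\nu$ the coordinate process is a Brownian motion plus $\int_0^sv_r\,dr$, where $v$ is adapted and $\frac t2\|v\|^2=\mathsf{KL}(\nu\|\mathbb W)$.

By (F1), the law of every $Y^{x,\delta}$ is absolutely continuous with respect to $\mathbb W$. For $\delta=0$ it is equivalent to $\mathbb W$, by the Cameron–Martin theorem. Hence two models that agree almost everywhere on one clean stream agree almost everywhere on every stream under every attack. We identify such models.

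## 4 Robustness Certificate

We first certify the filters in (2), and then show that they suffice to dominate all models. The first step expresses the total error of a run through a log-likelihood ratio. The individual predictions can be very sensitive to the attack, but this ratio is concave in it. A large increase in error along $\delta$ would therefore force a negative squared error along a multiple of $-\delta$.

**Lemma 4.1.** *Let $Q$ be finitely supported. For every $x\in\mathcal H$ and every $\delta\in\mathcal A_\epsilon$,*

$$\|\mu^Q(Y^{x,\delta})-x-\delta\|\le R(\mu^Q,x)+\epsilon.$$

*Proof.* Write $\mu=\mu^Q$, $R=R(\mu,x)$ and $G(Y)=\ell^x_t(Y)-\log\Lambda_t(Y)$. By (2) and Itô's formula, $d\Lambda_s=\Lambda_s\,\mu_s\cdot dY_s$. Therefore

$$\log\Lambda_t=\int_0^t\mu_s\cdot dY_s-\frac12\int_0^t|\mu_s|^2ds.$$

Substitute $Y=Y^{x,\delta}$ and set $\Delta=\mu(Y^{x,\delta})-x$. This gives

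$$G(Y^{x,\delta})=\frac12\int_0^t|\Delta_s|^2ds-\int_0^t\Delta_s\cdot\delta_s\,ds-\int_0^t\Delta_s\cdot dB_s.$$

The last term has mean zero, because $|\Delta_s|\le|x_s|+\sum_j|z^j_s|$. Completing the square,

$$\|\mu(Y^{x,\delta})-x-\delta\|^2=\|\delta\|^2+\frac2t\,\mathbb E\,G(Y^{x,\delta}).\tag{3}$$

Now keep the processes $B$ and $\delta$ fixed, and define

$$g(a)=\frac2t\,\mathbb E\,G(Y^{x,a\delta}),\qquad a\in\mathbb R.$$

Each $a\delta$ is itself an adversary. So (3) gives $g(0)=R^2$ and $g(a)\ge-a^2\epsilon^2$.

Each $\ell^z_t(Y^{x,a\delta})$ is affine in $a$, and log-sum-exp is convex. Hence $g$ is concave. For every $b>0$,

$$g(1)\le g(0)+\frac{g(0)-g(-b)}b\le R^2+\frac{R^2}b+b\epsilon^2.$$

The infimum over $b$ gives $g(1)\le R^2+2R\epsilon$. Substituting in (3) bounds its left side by $(R+\epsilon)^2$. ∎

The stream $x$ need not lie in the support of $Q$. The layer (2) is therefore certified for every choice of templates and weights, including learned ones. Next we choose the weights to match a given model on finitely many streams.

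**Lemma 4.2.** *Suppose $R(\mu,x^j)<\infty$ for $j=1,\dots,n$. There is a prior $Q$ on $\{x^1,\dots,x^n\}$ such that $R(\mu^Q,x^j)\le R(\mu,x^j)$ for all $j$.*

*Proof.* For a probability vector $q$, let $\mu^q$ be the corresponding filter, and put

$$D_j(q)=R(\mu^q,x^j)^2-R(\mu,x^j)^2,\qquad J(q)=\sum_jq_jD_j(q).$$

These functions are continuous, by (2) and dominated convergence. Optimality of $\mu^q$ for the prior $q$ gives $J(q)\le0$. It also gives $J(q)\le\sum_lq_lD_l(q')$ for every $q'$.

Let $q$ maximize $J$. Fix $j$ and $0<\eta<1$, and set $q'=(1-\eta)q+\eta e_j$. Then

$$J(q)\ge J(q')=(1-\eta)\sum_lq_lD_l(q')+\eta D_j(q')\ge(1-\eta)J(q)+\eta D_j(q').$$

Thus $D_j(q')\le J(q)\le0$. Letting $\eta\to0$ gives $D_j(q)\le0$. ∎

To obtain the main theorem, we pass to a limit over a countable set of streams. The certificate itself then covers the remaining streams, because the difference between two streams can be treated as part of the attack.

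**Theorem 4.3.** *For every model $\mu$ there is a model $\mu^*$ such that, for all $x\in\mathcal H$ and all $\epsilon\ge0$,*

$$R_\epsilon(\mu^*,x)\le R(\mu,x)+2\epsilon.$$

*Proof.* Let $\mathcal D=\{x:R(\mu,x)<\infty\}$. We may assume that $\mathcal D$ is nonempty. Since $\mathcal H\times\mathbb R$ is a separable metric space, there are $x^1,x^2,\ldots\in\mathcal D$ such that the pairs $(x^j,R(\mu,x^j))$ are dense in $\{(x,R(\mu,x)):x\in\mathcal D\}$.

Let $\mu^n$ be the filter that Lemma 4.2 provides for $x^1,\dots,x^n$. By Lemma 4.1, the inequality

$$\|\nu(Y^{x^j,\delta})-x^j-\delta\|\le R(\mu,x^j)+\|\delta\|\quad\text{for every adversary }\delta\tag{4}$$

holds for $\nu=\mu^n$ whenever $n\ge j$. It also holds for convex combinations of these filters.

The sequence $(\mu^n)$ is bounded in the Hilbert space of progressively measurable maps that are square-integrable for $ds\otimes\mathrm{law}(Y^{x^1,0})$. By weak compactness and Mazur's lemma, there are finite convex combinations $\nu^n$ of $\mu^n,\mu^{n+1},\ldots$ that converge in this space. A subsequence converges almost everywhere. Let $\mu^*$ be its limit where the limit exists, and zero elsewhere. Then $\mu^*$ is a model.

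By absolute continuity, the convergence also holds almost everywhere under every attack. Fatou's lemma now gives (4) for $\nu=\mu^*$ and every $j$.

Finally, let $x\in\mathcal D$ and $\delta\in\mathcal A_\epsilon$. Since $Y^{x,\delta}=Y^{x^j,\,\delta+x-x^j}$, inequality (4) yields

$$\|\mu^*(Y^{x,\delta})-x-\delta\|\le R(\mu,x^j)+\|x-x^j\|+\epsilon.$$

By density, the right side can be made arbitrarily close to $R(\mu,x)+\epsilon$. Removing $\delta$ from inside the norm costs at most another $\epsilon$. For $x\notin\mathcal D$ there is nothing to prove. ∎

Strict convexity of the squared error shows that optimal models need no replacement.

**Corollary 4.4.** *Let $\mu$ be admissible, or let it be the Bayes filter of a finite-energy prior. Then $R_\epsilon(\mu,x)\le R(\mu,x)+2\epsilon$ for all $x$ and $\epsilon$. Moreover, for a random stream $X$ of any law,*

$$\|\mu(Y^{X,\delta})-X\|\le\|\mu(Y^{X,0})-X\|+2\|\delta\|.\tag{5}$$

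*Proof.* Let $\mu^*$ be any model with $R(\mu^*,\cdot)\le R(\mu,\cdot)$, and set $\nu=(\mu+\mu^*)/2$. For $x\in\mathcal D$, the parallelogram law gives

$$R(\nu,x)^2\le R(\mu,x)^2-\tfrac14\|\mu(Y^{x,0})-\mu^*(Y^{x,0})\|^2.$$

Under either hypothesis $\mathcal D$ is nonempty, by comparison with the zero model. In the Bayes case it has full prior measure. If $\mu\ne\mu^*$, then $\nu$ is strictly better than $\mu$ throughout $\mathcal D$, which contradicts either hypothesis. So $\mu=\mu^*$, and Theorem 4.3 applies to $\mu$ itself.

For (5), condition on $X$, apply the certificate with the conditional size of $\delta$, and use Minkowski's inequality. ∎

A deployed model sees only one realization of the noise. Since the adversary may be adaptive, an unlucky realization can be treated as one more attack.

**Corollary 4.5.** *Suppose $R_\epsilon(\mu,x)\le R+2\epsilon$ for all $\epsilon$. Let $\delta$ be a causal function of $B$ and an independent seed, with $\frac1t\int_0^t|\delta_s|^2ds\le\epsilon^2$ almost surely. For every $u>0$, with probability at least $1-e^{-u}$,*

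$$\Big(\frac1t\int_0^t|\mu_s(Y^{x,\delta})-x_s|^2ds\Big)^{1/2}\le R+2\epsilon+2\sigma\sqrt{2u/t}.$$

*Proof.* Fix the seed, and suppose that the inequality fails on an event of probability $p>0$. Conditioning on this event gives $B$ a law with relative entropy $\log(1/p)$. By (F2), under this law $B$ is a Brownian motion plus a drift $v$ with $\|v\|=\sqrt{2\log(1/p)/t}$.

The conditioned run is therefore a run against the adversary $\delta+\sigma v$. Its root-mean-square error is at most $R+2\epsilon+2\sigma\sqrt{2\log(1/p)/t}$. By the choice of the event, it also exceeds $R+2\epsilon+2\sigma\sqrt{2u/t}$. Hence $p<e^{-u}$. ∎

## 5 Certifying the Predictions

We next compare the attacked predictions with the clean ones, using the same noise in both runs. Here the stream is drawn from the filter's prior, which is otherwise arbitrary.

**Theorem 5.1.** *Let $X\sim Q$ have finite energy, let $\mu=\mu^Q$, and let $R=\|\mu(Y^{X,0})-X\|$. For every $\delta\in\mathcal A_\epsilon$,*

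$$\|\mu(Y^{X,\delta})-\mu(Y^{X,0})\|\le6\sqrt{\epsilon(R+\epsilon)}.$$

Consequently, the average of any performance measure that is $\lambda$-Lipschitz in the prediction changes by at most $6\lambda\sqrt{\epsilon(R+\epsilon)}$.

The proof, given in Appendix A, introduces an observer who sees both the attacked run and a clean run with correlated noise. This observer is only slightly more accurate than the filter on either run. Both outputs must therefore be close to the observer's estimate.

## 6 Certifying Classification Accuracy

We now turn to the discrete-time procedure of Kumar et al. (2023), in which the defender adds one noise sample to each item and performance lies in $[0,1]$.

The labels $L=(L_1,\dots,L_t)\in[k]^t$ have an **arbitrary** joint law and are never revealed to the model. Given $L$, the items $X_i\in\mathbb R^d$ are independent, with laws $\mathcal E_{L_i}$. The model receives

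$$Y_i'=X_i+\delta_i+\sigma N_i,$$

where the $N_i$ are independent standard Gaussian vectors. The adversary chooses $\delta_i$ from $L$, $X$, $Y'_{<i}$ and private randomness, subject to $\mathbb E\sum_i|\delta_i|^2\le t\epsilon^2$.

A prediction $a$ from a finite set earns $f(a,L_i)\in[0,1]$. The *Bayes model* maximizes the expected payoff given all inputs so far, computing as if there were no attack. Let $\tilde Z_\sigma$ and $\tilde Z'_\sigma$ be its expected average payoffs without and with the attack.

Let $p_\ell$ be the density of $\mathcal E_\ell*\mathcal N(0,\sigma^2I)$. For a distribution $\pi$ on $[k]$, put $p_\pi=\sum_\ell\pi_\ell p_\ell$. We assume that for some $\gamma\in(0,1]$,

$$\mathsf{TV}(p_\pi,p_{\pi'})\ge\gamma\,\mathsf{TV}(\pi,\pi')\quad\text{for all }\pi,\pi'.\tag{6}$$

Such a $\gamma$ exists exactly when the $p_\ell$ are linearly independent. This condition concerns a single item and places no restriction on the dependence among labels.

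**Theorem 6.1.** *For every label law, stream length and adversary,*

$$\text{(a)}\quad|\tilde Z_\sigma-\tilde Z'_\sigma|\le\frac3\gamma\sqrt{\frac{(6+\log k)\,\epsilon}\sigma},\qquad\qquad\text{(b)}\quad\tilde Z'_\sigma\ge\tilde Z_{\sqrt2\sigma}-\frac{4\epsilon}{\gamma\sigma}.$$

Appendix B contains the proof. Part (b) is linear in $\epsilon/\sigma$, like the sliding-window bound, with $O(1/\gamma)$ in place of $w$. Moreover, $\tilde Z_{\sqrt2\sigma}$ is at least the clean performance of any model at noise level $\sqrt2\sigma$. The clean performance of a network with any window thus gives a certified lower bound for the Bayes model.

## 7 Tightness

Our first example shows that Theorem 4.3 is sharp for every pair of clean error and attack size. It uses the near-extremal functions of Hardy's inequality.

**Proposition 7.1.** *For all $r,\epsilon\ge0$ there are Bayes filters and streams such that $R(\mu,x)\to r$ and $R_\epsilon(\mu,x)\to r+2\epsilon$ as $t\to\infty$. Hence Theorem 4.3 fails for every universal constant below $2$.*

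*Proof.* Let $d=\sigma=1$, and let the prior be a constant stream with a standard normal value. Its filter is $\mu_s=Y_s/(1+s)$. Put $u_s=c(1+s)^{-1/2}$ with $c^2=t/\log(1+t)$, so that $\|u\|=1$. Then

$$\frac1{1+s}\int_0^su_{s'}\,ds'=2u_s-\frac{2c}{1+s}.$$

The last term has squared norm at most $4/\log(1+t)$. The noise term $B_s/(1+s)$ has squared norm at most $\log(1+t)/t$.

Take $x=ru$ and $\delta=\epsilon u$. The clean and attacked error processes are $ru$ and $(r+2\epsilon)u$, up to terms of vanishing norm. Corollary 4.4 gives the matching upper bound. Its proof also shows that $\mu$ is the only model that is at least as accurate as $\mu$ on all streams, so no replacement does better. ∎

The second example shows that the square root in Theorem 5.1 is needed, and that averaging over time is essential.

**Proposition 7.2.** *Fix $0<\epsilon\le1/4$. There is a sequence of priors with $R\le1$, and attacks of size $\epsilon$, for which*

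$$\liminf\|\mu(Y^{X,\delta})-\mu(Y^{X,0})\|\ge\sqrt\epsilon.$$

*At suitable individual times, the clean error tends to $0$ while the attacked error is at least $1-o(1)$.*

*Proof.* Let $\sigma=1$, $d=n$, $t=4\log n$ and $X_s\equiv e_J$, with $J$ uniform on $[n]$. The filter is the softmax of $Y_s$. Take $\delta=-\epsilon X$.

Consider a time $s=\theta\log n$ with $2<\theta<2/(1-\epsilon)^2$. As $n\to\infty$,

$$\log\sum_{j\ne J}e^{B^j_s}=\big(\sqrt{2\theta}+o_{\mathbb P}(1)\big)\log n.$$

The lower bound comes from the largest term. For the upper bound, put $a=\sqrt{2/\theta}<1$ and use $\sum_je^{B_s^j}\le(\sum_je^{aB_s^j})^{1/a}$, together with $\mathbb E\sum_je^{aB_s^j}\le n^2$ and Markov's inequality.

The $J$th observed coordinate is $(\theta+o_{\mathbb P}(1))\log n$ in the clean run and $((1-\epsilon)\theta+o_{\mathbb P}(1))\log n$ in the attacked run. Since $(1-\epsilon)\theta<\sqrt{2\theta}<\theta$, the $J$th output coordinate tends to $1$ in the first run and to $0$ in the second. These times form a fraction $\frac12((1-\epsilon)^{-2}-1)\ge\epsilon$ of $[0,t]$. Fatou's lemma finishes the proof. ∎

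The third example shows that a window can itself cause fragility. It follows from the solution of Steklov's problem by Aptekarev, Denisov and Tulyakov (2016, Theorem 0.3 and (0.19) in the arXiv version). After a rotation, their result gives a constant $c_0>0$ with the following property. For each $w$ there is a probability measure $\lambda\ge d\theta/4\pi$ on the unit circle whose monic orthogonal polynomial of degree $w$ satisfies $|\Phi_w(1)|\ge c_0\sqrt w$.

**Proposition 7.3.** *There is $c>0$ such that, for all large $w$ and all $t\ge2w$, some stationary Gaussian sequence of items, with power $1/2$ and $\sigma=1/2$, has the following property. A constant attack of size $\epsilon$ adds at least $c\,w\epsilon^2$ to the mean squared error of the optimal model that observes only the current item and the previous $w$ items.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let the items be circular complex Gaussian with spectral measure $\lambda-d\theta/4\pi$. The increments $\eta_i=Y_i-Y_{i-1}$ then have spectral measure $\lambda$.

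Write $\Phi_w(z)=z^w-\sum_{j=1}^wa_jz^{w-j}$. For $i>w$, the conditional mean of item $i$ given the previous $w$ noisy items is $m_i=\sum_ja_j\eta_{i-j}$. Its conditional variance is some $P\le1/2$. At time $s=i-1+u$ with $0<u\le1$, the optimal window model outputs

$$(1-\kappa_u)\,m_i+\kappa_u\frac{Y_s-Y_{i-1}}u,\qquad\kappa_u=\frac{uP}{uP+1/2}\le\frac12.$$

The attack $\delta\equiv\epsilon$ shifts this output by the deterministic amount $\epsilon[1-(1-\kappa_u)\Phi_w(1)]$. Its modulus is at least $\epsilon(c_0\sqrt w/2-1)$. The clean error has mean zero, so the squared shift adds to the mean squared error at every time. The times $s>w$ make up at least half of the stream. ∎

At $\epsilon=w^{-1/2}$, this window model loses a constant. By (5), the error of the filter with unlimited memory grows by at most $2w^{-1/2}$.

Finally, condition (6) cannot be dropped.

**Proposition 7.4.** *Suppose the $p_\ell$ have finite second moments, are not all equal, and are linearly dependent. Let $f$ be classification accuracy. There are label laws and attacks with $\epsilon\to0$, $\tilde Z_\sigma\ge1/k$ and $\tilde Z'_\sigma\to0$ as $t\to\infty$.*

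*Proof.* The normalized positive and negative parts of a linear dependence give distributions $\pi^0,\pi^1$ with disjoint supports and $p_{\pi^0}=p_{\pi^1}$. Choose $\ell_0,\ell_1$ with $p_{\ell_0}\ne p_{\ell_1}$, and draw a fair bit $b$. Let the first $\lceil\sqrt t\rceil$ labels equal $\ell_b$, and draw the others independently from $\pi^b$.

The adversary replaces the initial items by fresh samples from $\mathcal E_{\ell_{1-b}}$, at cost $\epsilon^2=O(t^{-1/2})$. The model's posterior probability of the wrong bit tends to $1$, and later inputs do not change it. When it exceeds $k/(k+1)$, every later prediction lies in the support of $\pi^{1-b}$ and is wrong. Clean Bayes accuracy is always at least $1/k$. ∎

## 8 Conclusion

For causal estimation in white Gaussian noise, a certificate with sensitivity $2$ costs neither accuracy nor memory. Every model is dominated by one that has this certificate, and every admissible model already has it. Bayes classifiers with linearly independent classes also have certificates that do not depend on memory.

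The guarantees have limits. They concern attacks that perturb each input once, under a mean-square budget. They certify standard recursive filters, such as those of hidden Markov models, at no extra cost, but they do not certify a trained network merely because it is nearly optimal. Our construction of $\mu^*$ is not efficient in general, and we have not shown that the rate in Theorem 6.1(a) is sharp. A natural next step is to find expressive architectures that retain the concavity used in Lemma 4.1.

## A Proof of Theorem 5.1

**Statement.** *If $X\sim Q$ and $\mu=\mu^Q$ has clean error $R$, then $\|\mu(Y^{X,\delta})-\mu(Y^{X,0})\|\le6\sqrt{\epsilon(R+\epsilon)}$ for every $\delta\in\mathcal A_\epsilon$.*

*Proof.* Let $O$ be a process as in (F1). Applying (F1) with and without conditioning on $X$ bounds the mutual information:

$$I(X;O)=\mathbb E\,\mathsf{KL}(P_{O|X}\|\mathbb W)-\mathsf{KL}(P_O\|\mathbb W)\le\frac t2\big(\|a\|^2-\|\hat a\|^2\big)=\frac t2\|a-\hat a\|^2.\tag{7}$$

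Equality holds when $a=X$.

Assume $\epsilon>0$. Write $Y=Y^{X,0}$ and $Y'=Y^{X,\delta}$, and set $\rho=R/(R+\epsilon)$. With an independent Brownian motion $B'$, define

$$dY''=X\,ds+\rho\,dB+\sqrt{1-\rho^2}\,dB',\qquad V=\frac{Y'-\rho Y''}{\sqrt{1-\rho^2}}.$$

Then $(X,Y'')$ has the clean law, and

$$dV=\frac{(1-\rho)X+\delta}{\sqrt{1-\rho^2}}\,ds+\sqrt{1-\rho^2}\,dB-\rho\,dB'.$$

The noises in $Y''$ and $V$ are independent standard Brownian motions. The pairs $(Y'',V)$ and $(Y'',Y')$ generate the same filtration.

Let $m_s$ be the conditional mean of $X_s$ in this filtration, and let $R_+=\|X-m\|\le R$. Apply (7) to $Y''$ and to $(Y'',V)$, and use $I(X;Y'')\le I(X;Y'',V)$. Since $\|\delta-\hat\delta\|\le\|\delta\|$, we obtain

$$R^2-R_+^2\le\frac{\big((1-\rho)R+\|\delta\|\big)^2}{1-\rho^2}\le2R\epsilon+\epsilon^2.\tag{8}$$

Every square-integrable process $u$ adapted to this filtration satisfies $\|X-u\|^2=R_+^2+\|u-m\|^2$. The error of $\mu(Y'')$ is $R$, and by (5) the error of $\mu(Y')$ is at most $R+2\epsilon$. Hence

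$$\|\mu(Y'')-m\|^2\le2R\epsilon+\epsilon^2,\qquad\|\mu(Y')-m\|^2\le6R\epsilon+5\epsilon^2.$$

Repeat the argument with $\delta=0$, keeping the same $\rho$ and $Y''$. The middle expression in (8) becomes $\frac{1-\rho}{1+\rho}R^2\le R\epsilon/2$. Both $\mu(Y)$ and $\mu(Y'')$ have error $R$, so both lie within $\sqrt{R\epsilon/2}$ of the new conditional mean. Thus $\|\mu(Y)-\mu(Y'')\|\le\sqrt{2R\epsilon}$.

The triangle inequality gives

$$\|\mu(Y')-\mu(Y)\|\le(2\sqrt2+\sqrt6)\sqrt{\epsilon(R+\epsilon)}\le6\sqrt{\epsilon(R+\epsilon)}.\qquad∎$$

## B Proof of Theorem 6.1

We again compare the model with an observer who sees two runs. For a distribution $\pi$ on $[k]$, let $a_\pi(y)$ maximize $\sum_\ell\pi_\ell p_\ell(y)f(a,\ell)$, with ties broken by a fixed rule. Define

$$V(\rho,\pi)=\sum_\ell\rho_\ell\int f(a_\pi(y),\ell)\,p_\ell(y)\,dy,\qquad V(\rho)=V(\rho,\rho)=\max_\pi V(\rho,\pi).$$

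Each $V(\cdot,\pi)$ is linear with coefficients in $[0,1]$. Hence $V$ is convex and $1$-Lipschitz in total variation, and

$$0\le V(\rho)-V(\rho,\pi)\le2\,\mathsf{TV}(\rho,\pi).\tag{9}$$

Let $\pi_i(y_{<i})$ be the clean conditional law of $L_i$ given past inputs $y_{<i}$. The Bayes model predicts $a_{\pi_i(y_{<i})}(y_i)$.

Consider any joint law $\mathbb P$ of $(L,Y,Y')$ with the given label law. Let $\mathcal G_i$ be generated by $Y_{\le i}$ and $Y'_{\le i}$. Let $\rho_i$ be the law of $L_i$ given $\mathcal G_{i-1}$, and let $p_i'$ be the law of $Y_i'$ given $(L,\mathcal G_{i-1})$. Put

$$\bar Z=\frac1t\sum_i\mathbb E\,V(\rho_i),\qquad\tau=\frac1t\sum_i\mathbb E\,\mathsf{TV}(p_i',p_{L_i}).$$

For a Markov kernel $K$, let $\mathbb Q_K$ be the law under which $(L,Y')$ is a clean run and each $Y_i$ is drawn independently from $K(Y'_i,\cdot)$.

**Lemma B.1.** *If $\mathsf{KL}(\mathbb P\|\mathbb Q_K)\le t\kappa$, then the expected average payoff of the Bayes model on $Y'$ is within $(\sqrt{2\kappa}+3\tau)/\gamma$ of $\bar Z$.*

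*Proof.* Write $\pi_i'=\pi_i(Y'_{<i})$. Given $\mathcal G_{i-1}$, the law of $Y_i'$ is $p_{\pi_i'}$ under $\mathbb Q_K$ and $\bar p_i=\mathbb E[p_i'\mid\mathcal G_{i-1}]$ under $\mathbb P$. Discarding $L$ and applying the chain rule gives

$$\sum_i\mathbb E\,\mathsf{KL}(\bar p_i\|p_{\pi_i'})\le t\kappa.$$

By convexity, $\mathbb E\,\mathsf{TV}(\bar p_i,p_{\rho_i})\le\mathbb E\,\mathsf{TV}(p_i',p_{L_i})$. Pinsker's inequality, Jensen's inequality and (6) now give

$$\frac1t\sum_i\mathbb E\,\mathsf{TV}(\rho_i,\pi_i')\le\frac{\sqrt{\kappa/2}+\tau}\gamma.$$

The expected payoff at step $i$ is $\mathbb E\int f(a_{\pi'_i}(y),L_i)\,p_i'(dy)$. It differs from $\mathbb E\,V(\rho_i,\pi_i')$ by at most $\mathbb E\,\mathsf{TV}(p_i',p_{L_i})$. Average over $i$, and use (9) and $\gamma\le1$. ∎

The next lemma gives a coupling to which Lemma B.1 applies in both directions. Let $\nu=\frac1k\sum_\ell p_\ell$. For $0<\alpha\le1/2$, let $K_\alpha$ keep its input with probability $1-\alpha$ and otherwise draw a fresh sample from $\nu$.

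**Lemma B.2.** *Let $p=p_\ell$, let $p'$ be a density, and let $\theta=\mathsf{TV}(p,p')$. There is a coupling of $p$ and $p'$ such that both it and its transpose have relative entropy at most*

$$2\alpha+\theta\log k+\frac2\alpha\mathsf{KL}(p'\|p)$$

*with respect to $p(dy)K_\alpha(y,dy')$.*

*Proof.* Use the maximal coupling with density $\min(p,p')$ on the diagonal and density $(p-p')_+(y)\,(p'-p)_+(y')/\theta$ off it. The second part is absent if $\theta=0$. The diagonal contributes at most $-\log(1-\alpha)$ to the relative entropy.

Put $z=p'/p-1$. Since $\nu\ge p/k$ and $\int p|z|=2\theta$, the off-diagonal contribution in either order is at most

$$\theta\log\frac k{\theta\alpha}+\int p|z|\log|z|=\theta\log k+\theta\log\frac\alpha\theta+\int p|z|\log\frac{|z|}\alpha.$$

We have $\theta\log(\alpha/\theta)\le\alpha/e$ and $-\log(1-\alpha)+\alpha/e\le2\alpha$.

For the remaining integral, let $h(z)=(1+z)\log(1+z)-z$. Then

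$$|z|\log\frac{|z|}\alpha\le\frac{|z|}\alpha\log(1+|z|)\le\frac2\alpha h(|z|)\le\frac2\alpha h(z).$$

The first step is Bernoulli's inequality. The second is $\log(1+u)\ge2u/(2+u)$ for $u\ge0$. The third holds because $h(0)=h'(0)=0$ and $h''$ is decreasing. Finally, $\int p\,h(z)=\mathsf{KL}(p'\|p)$. ∎

*Proof of Theorem 6.1.* Put $\beta=\epsilon/\sigma$.

**(a)** We may assume $0<\beta\le1/2$, since the claim is otherwise trivial. Let $p_i'$ be the density of the attacked input $Y'_i$ given $(L,Y'_{<i})$.

Condition on $L$, $X$ and the adversary's seed, and apply the chain rule to the Gaussian inputs. The expected relative entropy of the attacked run from the clean run is at most $t\beta^2/2$. Discarding $X$ and the seed gives

$$\sum_i\mathbb E\,\mathsf{KL}(p_i'\|p_{L_i})\le t\beta^2/2.$$

Construct $\mathbb P$ by drawing $L$, and then drawing each pair $(Y_i,Y_i')$ from the coupling of $p_{L_i}$ and $p_i'$ in Lemma B.2. Then $(L,Y)$ has the clean law and $(L,Y')$ has the attacked law. Pinsker's inequality gives $\tau\le\beta/2$.

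Take $\alpha=\beta/\sqrt2$. By the chain rule and Lemma B.2, the hypothesis of Lemma B.1 holds with $K=K_\alpha$ and

$$\kappa=2\alpha+\frac\beta2\log k+\frac{\beta^2}\alpha\le\frac\beta2(6+\log k).$$

It holds with the same $\kappa$ when $Y$ and $Y'$ are exchanged. The exchange leaves $\bar Z$ unchanged and replaces $\tau$ by zero. Two applications of Lemma B.1 give

$$|\tilde Z_\sigma-\tilde Z'_\sigma|\le\frac{2\sqrt{\beta(6+\log k)}+3\beta/2}\gamma\le\frac3\gamma\sqrt{\beta(6+\log k)}.$$

**(b)** On the probability space of the attack, set $Y_i=X_i+\sigma N_i+\sigma N_i'$, with fresh standard Gaussian vectors $N_i'$. Then $(L,Y)$ is a clean run at noise level $\sqrt2\sigma$. Take $K(y,\cdot)=\mathcal N(y,\sigma^2I)$.

Given $L$, $X$, the seed and the past, we have $Y_i'\sim\mathcal N(X_i+\delta_i,\sigma^2I)$, followed by $Y_i\sim\mathcal N(Y_i'-\delta_i,\sigma^2I)$. Setting $\delta=0$ produces $\mathbb Q_K$. Therefore $\mathsf{KL}(\mathbb P\|\mathbb Q_K)\le t\beta^2$. The chain rule and Pinsker's inequality then give $\tau\le\beta/\sqrt2$. By Lemma B.1,

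$$\tilde Z'_\sigma\ge\bar Z-\frac{5\beta}{\sqrt2\,\gamma}\ge\bar Z-\frac{4\beta}\gamma.$$

By convexity, $\mathbb E\,V(\rho_i)\ge\mathbb E\,V(\mathrm{law}(L_i\mid Y_{<i}))$. The right side is the optimal clean payoff when past items have noise $\sqrt2\sigma$ and the current item has noise $\sigma$. Adding noise to the current item cannot increase this payoff. Hence $\bar Z\ge\tilde Z_{\sqrt2\sigma}$. ∎
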